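\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,algorithm,algorithmic}
\newcommand{\bl}{\boldsymbol}
\newcommand{\ml}{\mathcal}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Worst-Case Queue Lengths of Greedy Maximal Scheduling in Wireless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we bound the queue lengths of Longest Queue First (LQF)
scheduling in single-hop networks with $n$ links. Li and Negi proved
that LQF is rate stable in a region defined by priority vectors. We
first give a larger, closed region, which can be tested in polynomial
time and is optimal for chordal and chordal bipartite conflict graphs.
In this region the queues are bounded, on every sample path, by a
linear function of the traffic burstiness whose coefficients do not
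depend on the load. We then give an explicit, load dependent bound
throughout the stability region $\Delta_C$ of Li, Boyaci and Xia.
Finally, we show that both bounds are optimal up to a constant factor
in the exponent: for large $n$, at load $1-\epsilon$ in the Li--Negi
region with $0\le\epsilon\le n^{-3}$, the worst-case ratio of queue
length to burstiness is $\exp(\Theta(n\min\{n,\ln(1/\epsilon)\}))$.
\end{abstract}

\section{Introduction}

Max-weight scheduling achieves the optimal stability region of a
wireless network \cite{te}, but it has to find a maximum weight
independent set in every slot. Maximal scheduling is far cheaper. Its
throughput \cite{ckls} and delay \cite{neely} are well understood when
every neighborhood carries a total load below one, which is a
restrictive condition. Longest Queue First (LQF) scheduling is the
maximal scheduler that adds links in decreasing order of queue length,
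and it is stable under much heavier traffic.

Research on LQF has concentrated on its stability region. Dimakis and
Walrand \cite{dw} proved throughput optimality under the local pooling
condition, which holds for several classes of graphs
\cite{zbm,birand}. Joo, Lin and Shroff \cite{jls} extended this to the
local pooling factor. Li and Negi \cite[Theorem 1]{ln} proved rate
stability in an efficiently testable region $\ml A_{\text{LQF}}$. The
largest published regions that we know of are those of Li, Boyaci and
Xia \cite{lbx}: a region $\Delta_C$, and a refinement with the same
closure.

These stability theorems rest on fluid limits and give no bound on the
queues. Rate stability, for instance, allows a queue to grow like
$t/\ln t$. Fluid stability can often be converted into boundedness
\cite{gamarnik}, but the constants are not explicit and the argument
fails at critical load. Bounds linear in the traffic fluctuations are
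known for max-weight scheduling \cite{stg}, where the proof uses the
subgradient structure of that policy. They are also known for the
greedy rule on a single clique \cite{ds,chrobak}.

In this paper we prove such bounds for LQF on general conflict graphs.
We first define a closed region
$\ml A^\star\supseteq\ml A_{\text{LQF}}$, which can be tested in
polynomial time and can be $\Theta(n)$ times larger than
$\ml A_{\text{LQF}}$. For rates in $\ml A^\star$ and bursts of size
$\sigma$, no queue ever exceeds the longest initial queue by more than
$C(\sigma+2)$. The constant $C$ is explicit and does not depend on the
rates, so the bound also holds on the boundary. This strengthens the
theorem of \cite{ln} in both its region and its conclusion. For
arrivals that are independent across slots and have bounded variance,
it gives average queue lengths $O(1/\epsilon)$ at load $1-\epsilon$.

We next prove an explicit bound at every point of $\Delta_C$, in terms
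of the distance to its boundary. We do not enlarge the closure of
$\Delta_C$, and the gain over \cite{lbx} lies in the conclusion.
Finally, we construct networks which show that the exponential
constants in both bounds are necessary for adversarial arrivals.
Exponential queues were known for max-weight scheduling when an
adversary also varies the link rates \cite{lja}. In our networks the
link rates are constant, and every source obeys a fixed leaky bucket
constraint.

Section \ref{sec_model} gives the model. Section \ref{sec_uniform}
proves the load independent bound, Section \ref{sec_delta} treats
$\Delta_C$, and Section \ref{sec_tight} shows tightness. Section
\ref{sec_conc} concludes, and the Appendix contains the construction.

\section{System Model}
\label{sec_model}

\subsection{Network Topology and Priority Vector}

The network is a conflict graph $\ml G=(\ml V,\ml E)$ with $n$ links
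(its vertices) and $m$ edges. Links joined by an edge cannot transmit
together, and $\ml N_i$ is the set of neighbors of link $i$. A priority
vector is a total order on the links. Its matrix $P$ has $P_{ij}=1$ if
$j=i$ or $j$ is a higher priority neighbor of $i$, and $P_{ij}=0$
otherwise. We write $\bl a(W)=\sum_{j\in W}a_j$ and $x^+=\max(x,0)$.

\subsection{Queueing Network}

Let $\bl A(t)$ count the packets that arrive in the first $t$ slots,
and let $I(t)$ be the set of links served in slot $t$. The integer
queue lengths satisfy
\begin{equation*}
Q_i(t)=Q_i(t-1)-{\bf 1}_{\{i\in I(t)\}}+A_i(t)-A_i(t-1),
\end{equation*}
and $q(t)=\max_iQ_i(t)$. LQF scans the nonempty links in decreasing
order of $Q_i(t-1)$, and adds a link to $I(t)$ unless one of its
neighbors has already been added. Ties may be broken arbitrarily. Thus
$I(t)$ is independent, and every nonempty link is either served or has
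a served neighbor whose queue is at least as long.

Following \cite{cruz}, the arrivals are \emph{$(\sigma,\bl a)$-bounded}
on $[0,T]$ if, for all $i$ and $0\le s\le t\le T$,
\begin{equation*}
A_i(t)-A_i(s)\le a_i(t-s)+\sigma .
\end{equation*}
Every sample path has this property for some $\sigma$, so bounds in
terms of $\sigma$ also apply to random traffic.

\subsection{Stability Region}

The network is \emph{rate stable} at $\bl a\in\mathbb R^n_+$ if
$q(t)/t\to0$ with probability 1 (w.p.1) whenever $\bl A(t)/t\to\bl a$
w.p.1. This requires $\bl a\in\ml A_{\max}$, the convex hull of the
indicator vectors of the independent sets. The region of \cite{ln} is
\begin{equation*}
\ml A_{\text{LQF}}=\{\bl a\in\mathbb R^n_+:\min_P\|P\bl a\|_\infty<1\}.
\end{equation*}
For nonempty $S\subseteq\ml V$, let $\ml M_S$ be the convex hull of the
maximal independent sets of the subgraph induced by $S$, and let
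$\bl a_S$ be the restriction of $\bl a$ to $S$. Define the
\emph{margin}
\begin{equation*}
\mu(\bl a)=\min_{S}\ \min_{\bl\nu\in\ml M_S,\ c\ge0}
\|\bl a_S-\bl\nu-c\bl 1\|_\infty .
\end{equation*}
The region of \cite{lbx} is $\Delta_C=\{\bl a:\mu(\bl a)>0\}$.

\section{Load Independent Bound for LQF Scheduling}
\label{sec_uniform}

The test for $\ml A_{\text{LQF}}$ in \cite{ln} removes links one at a
time. We obtain a larger region by removing edges as well.

Let $\ml H$ be a subgraph of $\ml G$. An \emph{item} $U$ of $\ml H$ is
a link $\{i\}$ or an edge $\{i,j\}$ of $\ml H$. A set $J$
\emph{dominates} $U$ in $\ml H$ if every link of $U$ is in $J$ or is
joined to $J$ by an edge of $\ml H$. A set $W\subseteq\ml V$ is a
\emph{cover} of $U$ if it meets every independent set of $\ml G$ that
dominates $U$ in $\ml H$. Each link of $U$ dominates $U$ by itself, so
$U\subseteq W$.

An \emph{elimination sequence} for $\bl a$ starts from $\ml H=\ml G$
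and repeatedly removes an item that has a cover $W$ with
$\bl a(W)\le1$, until no link is left. Removing a link also removes its
edges, while removing an edge keeps its endpoints. The \emph{cost}
$\kappa$ is the sum of the sizes of the covers used, so
$\kappa\le n(n+m)$. Define
\begin{equation*}
\ml A^\star=\{\bl a\in\mathbb R^n_+:\bl a\text{ has an elimination sequence}\}.
\end{equation*}
This set is closed, and lowering a rate keeps a vector in it. If
$\|P\bl a\|_\infty\le1$, we can remove the links from the lowest
priority upward, covering each by itself and its remaining neighbors.
Hence $\ml A^\star$ contains the closure of $\ml A_{\text{LQF}}$, with
cost $\kappa=n+m$.

\emph{Example:} Let $\ml G$ be complete bipartite with $n/2$ links on
each side, and let all rates equal $a$. Then $\ml A_{\text{LQF}}$
requires $a<2/(n+2)$. An independent set lies on one side, so every
edge is its own cover. Thus $\ml A^\star$ allows every $a\le1/2$.

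Our first bound is the following.

\begin{theorem}\label{thm_main}
Let $\bl a\in\mathbb R^n_+$ and $\gamma\ge0$, and suppose that
$\bl a+\gamma\bl 1$ has an elimination sequence of cost $\kappa$. If
the arrivals are $(\sigma,\bl a)$-bounded on $[0,T]$, then under LQF
\begin{equation*}
q(T)\le(q(0)-\gamma T)^++2e^{\kappa}(\sigma+2).
\end{equation*}
\end{theorem}

The idea is to measure the depth of each queue below the highest level
ever reached. While all links of an item are above some level, the
backlog of its cover above that level cannot grow. The item can then
rise only by using up this backlog, which keeps it a fixed fraction
away from the top. Closer to the top the network behaves as if the item
were absent, and we can pass to the next item. The logarithm that
appears below is akin to the harmonic sum in the analysis of a clique
\cite{ds,chrobak}.

\begin{IEEEproof}
Let $(U_k,W_k)_{k=1}^K$ be the items and covers of the sequence for
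$\bl b=\bl a+\gamma\bl 1$. Note that every $b_i\le1$. Define
\begin{equation*}
Z_i(t)=\max_{0\le s\le t}\{A_i(t)-A_i(s)-a_i(t-s)\}\in[0,\sigma]
\end{equation*}
and $X_i(t)=Q_i(t)-Z_i(t)+\gamma t$. Let $M$ be the maximum of $X_i(t)$
over all $i$ and $t\le T$, and call $Y_i(t)=M-X_i(t)\ge0$ the
\emph{depth} of link $i$. Since
$Z_i(t+1)\ge Z_i(t)+A_i(t+1)-A_i(t)-a_i$, we have
\begin{equation}\label{eq_step}
Y_i(t+1)\ge Y_i(t)+{\bf 1}_{\{i\in I(t+1)\}}-b_i .
\end{equation}
Put $R_0=M-\max(q(0),\gamma T)$. Then $Y_i(0)\ge R_0$ and
\begin{equation}\label{eq_goal}
q(T)\le(q(0)-\gamma T)^++R_0+\sigma ,
\end{equation}
so we may assume $R_0>0$. If $t<T$ and $Y_i(t)<R_0$, then
$X_i(t)>\gamma T$, so $Q_i(t)>0$. By the LQF rule, $I(t+1)$ then
contains a link $j(i)\in\ml N_i\cup\{i\}$ with
\begin{equation}\label{eq_block}
Y_{j(i)}(t)\le Y_i(t)+\sigma .
\end{equation}

For $k\ge1$ define
\begin{equation*}
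R_k=\min\Big\{R_{k-1},\ \min_{t\le T}\max_{i\in U_k}Y_i(t)\Big\}.
\end{equation*}
Every link occurs as an item and some link reaches depth zero, so
$R_K=0$. With $\delta=\sigma+2$, we claim that
\begin{equation}\label{eq_rec}
R_{k-1}\le e^{|W_k|}(R_k+\delta).
\end{equation}
Iterating (\ref{eq_rec}) gives
$R_0\le\delta e^\kappa/(1-e^{-1})\le1.6\,\delta e^\kappa$. Since
$\sigma\le0.4\,\delta e^\kappa$, the theorem then follows from
(\ref{eq_goal}).

To prove (\ref{eq_rec}), write $U=U_k$, $W=W_k$, $R=R_{k-1}$,
$r_0=R_k+\delta$ and $y(t)=\max_{i\in U}Y_i(t)$. We may assume $R>r_0$.
Then $R_k=y(t^\star)$ for some $t^\star\le T$. For $r\in[r_0,R]$ define
\begin{equation*}
F_r(t)=\frac1r\sum_{j\in W}(r-Y_j(t))^+ .
\end{equation*}

Suppose that $t<T$ and $y(t)\le r-\sigma-1$. By (\ref{eq_block}), the
links of $U$ and of $J=\{j(i):i\in U\}$ have depth at most $r-1<R$ at
time $t$. Each earlier item contains a link of depth at least $R$ at
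that time. Hence no link of $U\cup J$, and no edge between two such
links, has been removed before step $k$. The independent set $J$
therefore dominates $U$ in the current graph, and so it meets $W$. Thus
some link of $W$ with depth at most $r-1$ is served in slot $t+1$. By
(\ref{eq_step}),
\begin{equation}\label{eq_mono}
F_r(t+1)\le F_r(t)+(\bl b(W)-1)/r\le F_r(t).
\end{equation}

Let $u(r)$ be the earliest time such that $y\le r-\sigma-1$ throughout
$[u(r),t^\star]$. Since $y(0)\ge R$, we have $u(r)\ge1$. By
(\ref{eq_step}), $y$ falls by at most one per slot, so
\begin{equation}\label{eq_cross}
r-\delta<y(u(r))<r .
\end{equation}
Put $\phi(r)=F_r(u(r))$. For $r_0\le r'<r\le R$ we have
$u(r)\le u(r')\le t^\star$, and therefore
\begin{eqnarray*}
\phi(r)&\stackrel{(a)}{\ge}&F_r(u(r'))\\
&\stackrel{(b)}{\ge}&\phi(r')+(r'-\delta)\Big(\frac1{r'}-\frac1r\Big).
\end{eqnarray*}
Here $(a)$ follows from (\ref{eq_mono}). For $(b)$, every term
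$(1-Y_j/r)^+$ is nondecreasing in $r$, and by (\ref{eq_cross}) the term
of the deepest link of $U\subseteq W$ grows by at least the stated
amount. Summing over finer and finer partitions of $[r_0,R]$, and using
$\phi(r_0)\ge0$, we get
\begin{equation*}
\phi(R)\ge\int_{r_0}^R\frac{r-\delta}{r^2}\,dr
=\ln\frac R{r_0}+\frac\delta R-\frac\delta{r_0}.
\end{equation*}
On the other hand, (\ref{eq_cross}) gives $\phi(R)\le|W|-1+\delta/R$.
Since $\delta\le r_0$, we conclude that $\ln(R/r_0)\le|W|$, which is
(\ref{eq_rec}).
\end{IEEEproof}

We now apply the theorem to random traffic. The first part of the
following corollary contains Theorem 1 of \cite{ln}.

\begin{corollary}\label{cor}
1) LQF is rate stable at every $\bl a\in\ml A^\star$.

2) Let $\bl a\in(1-\epsilon)\ml A^\star$ with $0<\epsilon<1$, and fix
$\bl Q(0)$. Suppose that the arrival vector of each slot is independent
of the past, has mean $\bl a$, and has variance at most $v$ on each
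link. Then, for a constant $C$ depending only on $n$ and $v$,
\begin{equation*}
\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,q(t)\le C/\epsilon .
\end{equation*}
\end{corollary}

\begin{IEEEproof}
1) If $\bl A(t)/t\to\bl a$, the arrivals are $(\sigma,\bl a)$-bounded
on $[0,T]$ with $\sigma=o(T)$. Take $\gamma=0$.

2) Take $\gamma=\epsilon/n$. The elimination sequence of
$\bl a/(1-\epsilon)$ is also valid for $\bl a+\gamma\bl 1$. Cut time
into blocks of length $\tau$. Let $\sigma_k$ be the least valid
$\sigma$ on $[k\tau,(k+1)\tau]$, and let $\xi_k=2e^\kappa(\sigma_k+2)$.
Doob's $L^2$ inequality gives $\mathbb E\sigma_k^2\le16nv\tau$, so
$\mathbb E\xi_k^2\le c\tau$ with $c=32e^{2\kappa}(4nv+1)$. Choose
$\tau=\lceil4c/\gamma^2\rceil$ and $\beta=\gamma\tau$. Then
$\mathbb E\xi_k^2\le\beta^2/4$ and $\mathbb E\xi_k\le\beta/2$.

By Theorem \ref{thm_main}, $q_k=q(k\tau)$ satisfies
$q_{k+1}\le(q_k-\beta)^++\xi_k$, where $\xi_k$ is independent of $q_k$.
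Squaring gives
\begin{equation*}
\mathbb Eq_{k+1}^2\le\mathbb Eq_k^2-\beta\,\mathbb Eq_k+5\beta^2/4 ,
\end{equation*}
so the long run average of $\mathbb Eq_k$ is at most $5\beta/4$. Within
a block, $q(t)\le q_k+\xi_k$. The limit superior is therefore at most
$2\beta\le8cn/\epsilon+2$.
\end{IEEEproof}

We next show that $\ml A^\star$ is easy to test, because the order of
the removals does not matter. Recall that a graph is chordal if it has
no induced cycle longer than three. It is chordal bipartite if it is
bipartite and has no induced cycle longer than four.

\begin{algorithm}
\caption{Test-Elimination $(\ml G,\bl a)$}
\begin{algorithmic}
\STATE $\ml H\leftarrow\ml G$;
\WHILE{an item of $\ml H$ has a cover $W$ with $\bl a(W)\le1$}
\STATE Remove one such item from $\ml H$;
\ENDWHILE
\RETURN TRUE if $\ml H$ has no links, and FALSE otherwise;
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm_test}
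For rational $\bl a$, Test-Elimination runs in polynomial time, and it
returns TRUE exactly when $\bl a\in\ml A^\star$. If $\ml G$ is chordal
or chordal bipartite, then $\ml A^\star=\ml A_{\max}$.
\end{theorem}

\begin{IEEEproof}
A lightest cover of a link consists of the link and its neighbors in
$\ml H$. A set covers an edge $\{i,j\}$ exactly when it contains $i$,
$j$ and their common neighbors in $\ml H$, and meets every pair
$\{x,y\}\notin\ml E$ of other links in which, in $\ml H$, $x$ is joined
to $i$ but not $j$, and $y$ to $j$ but not $i$. Finding a lightest
cover is thus a weighted vertex cover problem in a bipartite graph,
which one minimum cut solves. There are at most $n+m$ removals.

If the answer is TRUE, the algorithm has found an elimination sequence.
Suppose that it stops at a nonempty graph $\ml H'$ although a sequence
exists. Take the first item of that sequence which lies in $\ml H'$.
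When the sequence removes it, the current graph contains $\ml H'$. Its
cover is therefore also a cover in $\ml H'$, a contradiction.

Corollary \ref{cor} gives $\ml A^\star\subseteq\ml A_{\max}$. Now let
$\bl a\in\ml A_{\max}$, so that every clique has total rate at most
one. Every nonempty induced subgraph of a chordal graph has a link
whose neighbors form a clique \cite{golumbic}, and such a link can be
removed.

A chordal bipartite graph with an edge has an edge $\{i,j\}$ such that
every neighbor of $i$ is adjacent to every neighbor of $j$ \cite{gg}.
This edge is its own cover, so it can be removed. The graph stays
chordal bipartite. Indeed, a new induced cycle of length at least six
would have had $\{i,j\}$ as a chord, and the four cycle neighbors of
$i$ and $j$ would form a 4-cycle within it, which is impossible. We can
therefore remove all edges, and then all links.
\end{IEEEproof}

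LQF was already known to be throughput optimal on these two classes
\cite{zbm,birand}. Theorems \ref{thm_main} and \ref{thm_test} add that,
under bounded bursts, its queues are bounded uniformly over the whole
closed region $\ml A_{\max}$.

\section{Load Dependent Bound for LQF Scheduling}
\label{sec_delta}

In this section we cover all of $\Delta_C$. Lowering a rate can take a
vector out of $\Delta_C$ \cite{lbx}, so the deviations of the arrivals
must be bounded in both directions. We allow the reference rate to
depend on the interval. For a fixed $\bl a\in\Delta_C$, take
$\bl b=\bl a$ and $\gamma=\mu(\bl a)$ below.

\begin{theorem}\label{thm_delta}
Let $0<\gamma\le1$. Suppose that for all $0\le s<t\le T$ there is
$\bl b\in\mathbb R^n_+$ with $\mu(\bl b)\ge\gamma$ and
$\|\bl A(t)-\bl A(s)-(t-s)\bl b\|_\infty\le\sigma$. Then under LQF
\begin{equation*}
q(T)\le(q(0)-\gamma T/2)^++(\sigma+1)(9n/\gamma)^{2n+2}.
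\end{equation*}
\end{theorem}

The fluid argument of \cite{dw,lbx} shows that the longest queues
decrease as long as they stay equal. In the actual network they may
separate and merge many times. When they separate, however, a smaller
set takes the lead, so we can use induction on its size.

\begin{IEEEproof}
Taking $S=\{i\}$ in the margin shows that $b_i<1$. In $\tau$ slots,
a queue thus falls by at most $\tau$ and rises by at most
$\tau+\sigma$. In particular, for $\ell\ge\sigma$, a gap of more than
$3\ell$ between two queues stays positive for $\ell$ slots.

Say that a nonempty set $S$ \emph{leads} on $[s,t]$ if, throughout this
interval, its queues are nonempty and strictly longer than all others.
The average service vector of $S$ on any subinterval then lies in
$\ml M_S$. For $0\le k\le n+1$ define
\begin{equation*}
\gamma_k=\gamma\Big(1-\frac k{2n+2}\Big),\quad
B_k=(\sigma+1)\Big(\frac{9n}\gamma\Big)^{2k},
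\end{equation*}
and $\Phi_k[s,t]=q(t)-q(s)+\gamma_k(t-s)$, which is additive over
adjacent intervals. We claim, for $k\le n$, that $\Phi_k[s,t]\le B_k$
whenever a set of at most $k$ links leads on $[s,t]$.

The claim is vacuous for $k=0$. Assume it for $k-1$, and put
$\ell=\lceil4nB_{k-1}/\gamma\rceil$, so that
$\sigma\le\ell\le5nB_{k-1}/\gamma$. Since
$\gamma_{k-1}-\gamma_k\ge\gamma/(4n)$, we have:
\begin{enumerate}
\item[(i)] $\Phi_k\le0$ on an interval of length $\ell$ that is led by
at most $k-1$ links;
\item[(ii)] $\Phi_k\le3\ell$ on any interval of length at most $\ell$.
\end{enumerate}

Let $S$ lead on $[s,t]$, with $|S|\le k$. Call $u\in[s,t]$
\emph{balanced} if the queues of $S$ differ by at most $3n\ell$ at time
$u$. If $u$ is not balanced and $u+\ell\le t$, two consecutive values
among these queues differ by more than $3\ell$. The links above this
gap lead on $[u,u+\ell]$, so (i) applies.

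Next let $u<v$ be balanced, and put $\tau=v-u$ and $x=q(v)-q(u)$. Let
$\bl\nu\in\ml M_S$ be the average service and $\bl b$ the reference
rate on $[u,v]$. Each queue of $S$ changes by $x$, up to an error of
$3n\ell$. Hence
\begin{equation*}
\|\tau(\bl b_S-\bl\nu)-x\bl 1\|_\infty\le3n\ell+\sigma\le4n\ell .
\end{equation*}
Using $c=x^+/\tau$ in the margin gives $\gamma\tau\le4n\ell+(-x)^+$. If
$x\le0$, then $\Phi_k[u,v]\le4n\ell$. If $x>0$, then
$\tau\le4n\ell/\gamma$ and $\Phi_k[u,v]\le2\tau+\sigma$. In both cases
$\Phi_k[u,v]\le9n\ell/\gamma$.

Now walk from $s$ to $t$ in pieces of length $\ell$, the last of which
may be shorter. On first reaching a balanced time, jump to the last
balanced time and continue from there. Apart from the jump, (i) applies
to all pieces except the one after the jump and the last one. Thus
\begin{equation*}
\Phi_k[s,t]\le9n\ell/\gamma+6\ell\le75n^2B_{k-1}/\gamma^2\le B_k ,
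\end{equation*}
which proves the claim.

Finally take $k=n+1$, for which (i) and (ii) still hold and
$\gamma_k=\gamma/2$. Let $u+\ell\le T$. If $q(u)>3n\ell$, two
consecutive values among $0,Q_1(u),\ldots,Q_n(u)$ differ by more than
$3\ell$. Some set then leads on $[u,u+\ell]$, and (i) gives
$q(u+\ell)\le q(u)-\gamma\ell/2$. Otherwise $q(u+\ell)\le5n\ell$. By
induction, $q(u)\le(q(0)-\gamma u/2)^++5n\ell$ at the multiples $u$ of
$\ell$. By (ii), the remaining slots add at most $3\ell$, and
$8n\ell\le B_{n+1}$.
\end{IEEEproof}

Inside $\ml A^\star$, an upper bound on the arrivals is enough.

\begin{corollary}\label{cor_slack}
If $\bl a\in(1-\epsilon)\ml A^\star$ with $0<\epsilon<1$, and the
arrivals are $(\sigma,\bl a)$-bounded on $[0,T]$, then the bound of
Theorem \ref{thm_delta} holds with $\gamma=\epsilon/n$.
\end{corollary}

\begin{IEEEproof}
On $[s,t]$ take $b_i=\min\{a_i,(A_i(t)-A_i(s))/(t-s)\}$. Given $S$,
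consider the first item contained in $S$ in an elimination sequence for
$\bl a/(1-\epsilon)$, and let $W$ be its cover. At that step the
subgraph induced by $S$ is intact, so each of its maximal independent
sets meets $W$. For $\bl\nu\in\ml M_S$ and $c\ge0$ we get
$\sum_{j\in W\cap S}(\nu_j+c-b_j)\ge\epsilon$. Hence
$\mu(\bl b)\ge\epsilon/n$.
\end{IEEEproof}

\section{Tightness of the Bounds}
\label{sec_tight}

Both bounds are exponential in the network size. We now show that this
is the true worst-case behavior of LQF, even in the region of
\cite{ln}. Let $B(n,\epsilon)$ be the supremum of $q(T)/(\sigma+1)$,
with $\bl Q(0)=\bl 0$, over all conflict graphs with $n$ links, all
$\bl a$ with $\min_P\|P\bl a\|_\infty\le1-\epsilon$, all $\sigma$ and
$T$, all $(\sigma,\bl a)$-bounded arrivals, and all tie-breaking rules.
We set $\ln(1/0)=\infty$.

\begin{theorem}\label{thm_tight}
For all sufficiently large $n$ and $0\le\epsilon\le n^{-3}$,
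\begin{equation*}
\ln B(n,\epsilon)=\Theta\big(n\min\{n,\ln(1/\epsilon)\}\big),
\end{equation*}
with absolute implied constants. The lower bound holds with $\sigma=26$
and with ties broken by link index.
\end{theorem}

The lower bound imitates the proof of Theorem \ref{thm_main}. A group
of links that is blocked by a longer queue rises while that queue
drains, which closes a fixed fraction of its distance to the top. Using
$d$ long queues one after another shrinks the distance by a factor
exponential in $d$. The same $d$ queues can be refilled and used for
$L$ groups in turn, so $O(d+L)$ links give a factor exponential in
$dL$. The Appendix proves the following precise statement.

\begin{lemma}\label{lem_net}
Let $L\ge1$ and $\Lambda\ge2$ be integers, and let
$d=\lceil7\ln(8\Lambda)\rceil$. There are a network with $24L+13d+360$
links, a priority matrix $P$, a vector $\bl a$ with
$\|P\bl a\|_\infty\le1-10^{-7}\Lambda^{-3}L^{-2}$, and
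$(26,\bl a)$-bounded arrivals such that LQF, started empty and with
ties broken by link index, reaches $q(T)\ge\Lambda^L$ for some $T$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem \ref{thm_tight}]
Theorem \ref{thm_main} with $\kappa=n+m$ gives
$B(n,\epsilon)\le4e^{n(n+1)/2}$. For $\epsilon>0$ and $n\ge9$,
Corollary \ref{cor_slack} gives
$B(n,\epsilon)\le(9n^2/\epsilon)^{2n+2}\le\epsilon^{-4n-4}$.

For the lower bound, apply Lemma \ref{lem_net} with
$L=\lfloor n/50\rfloor$ and
$\Lambda=\lfloor\min\{e^{n/200},\epsilon^{-1/12}\}\rfloor$. For large
$n$ we have $\Lambda\ge2$, and the network has at most
$0.935n+O(1)\le n$ links. We pad it with isolated links of rate zero.
If $\epsilon>0$, then
$10^7\Lambda^3L^2\le4000\,\epsilon^{-11/12}\le1/\epsilon$ for large
$n$, so the load is at most $1-\epsilon$. This also holds for
$\epsilon=0$. Hence $B(n,\epsilon)\ge\Lambda^L/27$.
\end{IEEEproof}

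\section{Conclusion}
\label{sec_conc}

We strengthened the rate stability of LQF to a sample path bound on the
queue lengths. The bound is independent of the load on the efficiently
testable region $\ml A^\star$, and a load dependent version holds
throughout $\Delta_C$. Near the boundary of $\ml A_{\text{LQF}}$, the
two bounds determine the worst case up to a constant factor in the
exponent. Our lower bound uses adversarial arrivals and a load that
tends to one as the network grows. We leave open the dependence on the
network size at a fixed load, and under independent arrivals.

\appendix

Here we prove Lemma \ref{lem_net}. Put $N=32\Lambda L$ and
$N'=48dN^2$. Note that $20\le d\le11\Lambda$ and
$(6/7)^d\le1/(8\Lambda)$.

\subsection{The Network}

There are $2L+30+d$ \emph{stages}. Stage $p$ consists of two disjoint
cliques $K_p^0$ and $K_p^1$, each with six links labelled $1,\ldots,6$.
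Labels $1,2,3$ are \emph{front} and labels $4,5,6$ are \emph{back}.
Link 1 of $K^0_p$ and link 6 of $K^1_p$ are the \emph{leaves} of the
stage. For $c\in\{0,1\}$, join the front links of $K_{p+1}^c$ to link 4
of $K_p^c$, and join its back links to link 3 of $K_p^{1-c}$. Thus
every edge between stages joins a front link to a back link, and its
earlier endpoint has label 3 or 4.

For $1\le k\le L$, stage $2k-1$ is \emph{climber} $k$ and stage $2k$ is
\emph{holder} $k$. For $1\le j\le d$, stage $2L+30+j$ is \emph{gate}
$j$. We add $d$ \emph{fuel} links $f_1,\ldots,f_d$. Link $f_j$ is
joined to all links of all climbers, and to all links of gate $j$
except its leaves. We index the links so that smaller labels win ties.

The rates are $\frac16(1-\frac1{14N})$ on climber links,
$\frac16(1-\frac1{14N'})$ on the other stage links, and $\frac1{30dN}$
on fuel links. Priorities increase from stage to stage, and fuel links
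have the highest. Within a clique the leaf is lowest, and links 3 and 4
are highest.

Then $(P\bl a)_i$ equals $1-\frac1{14N}+\frac1{30N}$ for a leaf of a
climber, and $1-\frac1{14N'}$ for any other leaf. It is at most
$\frac56+\frac1{30N}$ for all remaining links. Hence
$\|P\bl a\|_\infty=1-\frac1{14N'}$, and $14N'\le10^7\Lambda^3L^2$.

\subsection{Moves}

The arrivals consist of \emph{moves}, each made of \emph{frames} of six
slots. Between moves, the twelve queues of a stage have a common
length, called its \emph{height}. The height of a fuel link is its
queue length. We will maintain
\begin{equation}\label{eq_gate}
\text{height of }f_j\le\text{height of gate }j\quad\text{for all }j.
\end{equation}

LQF selects an independent set $I$ of nonempty links whenever every
other nonempty link has a neighbor in $I$ that is scanned before it. We
use this through a device from \cite{jls}. To \emph{play} $I$, we send
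one packet, a \emph{token}, to each stage link of $I$ at the end of the
preceding slot. (The first move starts in slot 2.) When LQF selects
$I$, the tokens leave, and a fuel link in $I$ loses one packet.

A \emph{selection} is a choice of one link from each clique. It is
\emph{safe} if it is independent and contains at most one leaf of each
stage. A safe selection can always be played. Indeed, each unselected
stage link is shorter than the selected link of its clique, and by
(\ref{eq_gate}) each fuel link is shorter than a selected neighbor in
its gate.

For any selection $\pi$, the stage links outside $\pi$ split into five
safe selections. The first takes link 5 from each clique where $\pi$ is
front, and link 2 from each clique where $\pi$ is back. Each clique
then has two front and two back links left. These form two all-front
and two all-back selections, which are safe.

A \emph{frame based on $\pi$} plays a specified subset of $\pi$,
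possibly with a fuel link, and then these five selections. It sends at
most one token to each stage link, and none to the omitted links of
$\pi$. In the moves below, $\pi$ takes link 2 from every clique that is
not mentioned.

\emph{Idle:} One frame, which plays all of $\pi$.

\emph{Lift$(p)$}, allowed if $p\ge2$ and stage $p$ is not higher than
stage $p-1$. For each of the twelve links $x$ of stage $p$, say
$x\in K_p^c$, run a frame in which $\pi$ contains $x$, link 4 of
$K_{p-1}^c$ and link 3 of $K_{p-1}^{1-c}$. Play $\pi\setminus\{x\}$.
This set is independent and contains a non-leaf of every stage. With
their tokens, the two links of stage $p-1$ are longer than the links of
$K_p^c$, and they block all of them. Hence LQF selects the set. At the
end, send one packet to every link of stage $p$. Its height rises by
one.

\emph{Burn$(j,k)$}, allowed if $f_j$ is higher than every climber by at
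least 6. For $i=1,\ldots,6$, run a frame in which $\pi$ contains both
leaves of gate $j$ and both links of climber $k$ with label $i$. Play
$f_j$ together with the links of $\pi$ outside the climbers. This set
is independent. LQF selects it, because $f_j$ blocks all climber links
and every other fuel link is blocked by its gate. At the end, send one
packet to every link of climber $k$. The climber rises by one and $f_j$
falls by six.

\emph{Leak$(j)$}, allowed if $f_j$ is higher than every climber. Run
one frame of Burn$(j,1)$, with no final packets. Then $f_j$ falls by
one.

\emph{Lower$(\ml C)$}, for a set $\ml C$ of stages, allowed if
(\ref{eq_gate}) holds afterwards. This is one frame. For its slot $i$,
send tokens to the links with label $i$ outside $\ml C$, and send
nothing to $\ml C$. LQF then serves exactly the nonempty links with
label $i$. Indeed, in a clique of $\ml C$ of positive height, the links
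with smaller labels have already lost a packet, and link $i$ wins the
tie against the rest. Each nonempty fuel link is shorter than a served
neighbor in its gate. Every stage of $\ml C$ of positive height falls
by one.

A move has at most twelve frames and changes only the heights stated.
Counting tokens and final packets, a stage link receives at most as
many packets as the move has frames.

\subsection{The Arrival Process}

We run the program below, and call its moves \emph{steps}. After every
$N$-th step we insert Lower(all climbers). After every $N'$-th step we
also insert a \emph{sink}. A sink is one Leak of each fuel link that is
higher than every climber, followed by Lower(all stages). The
conditions in the program are tested after these insertions.

Let $g$ be the number of completed sinks. The \emph{level} of a stage
or fuel link is its height plus $g$. A sink raises by one the levels of
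the stages of height zero and of the fuel links that are not leaked. It
leaves the other levels unchanged. In particular, the level of a stage
that is not a climber never decreases. Let $h_k$ be the level of holder
$k$, and put $r_k=30\Lambda^{L-k}$ for $0\le k\le L$.

The program keeps a counter $M$, initially zero, and runs epochs
$E=1,\ldots,r_0$. Each epoch has two parts.
\begin{enumerate}
\item For $i=1,\ldots,30+d$, do one Lift of stage $2L+i$ if its level
is below the target $\min(E,E-30+i)$. Then set $M=E$.
\item For $k=1,\ldots,L$, \emph{repair} holder $k$ if $M-h_k\ge r_k$.
\end{enumerate}
With $R=r_{k-1}$, a repair of holder $k$ has five phases.
\begin{enumerate}
\item[(a)] While some fuel level is below $M$, do a \emph{refill}: run
$5dN$ Idle steps, and at the end of the last one send a packet to each
fuel link of level below $M$.
\item[(b)] While some climber has positive height and level above
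$M-R$, do Lower(all climbers).
\item[(c)] While climber $k$ has level below $M-R$, do Lift$(2k-1)$.
\item[(d)] For $j=1,\ldots,d$: while $f_j$ is higher than climber $k$
by at least 6, do Burn$(j,k)$.
\item[(e)] While $h_k<M-r_k/2$, do Lift$(2k)$.
\end{enumerate}

\subsection{Properties of the Process}

We show by induction over time that all moves are allowed, and that the
following hold outside the sinks.
\begin{enumerate}
\item[(I1)] Fuel levels are at most $M$, and gate levels are at least
$M$. This implies (\ref{eq_gate}).
\item[(I2)] Climbers of positive height have level below $M$.
\item[(I3)] At the end of an epoch, $M-h_k<r_k$ for all $k\ge1$, and
the stages of part 1 have reached their targets.
\item[(I4)] During epoch $E$, we have $g\le E/4$.
\end{enumerate}
They hold initially, with $E=0$.

\emph{Part 1.} By (I3), a stage that needs a Lift is exactly one below
its target. The preceding stage is at least that high, because it has
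already reached its own target or, for $i=1$, because $h_L\ge E-30$.
So each Lift is allowed, and all gates reach level $E$.

\emph{Repairs.} By (I3), a repair starts with $h_k=M-r_k$. For $k\ge2$
we also have $h_{k-1}\ge M-R$, so the Lifts in (c) are allowed. For
$k=1$ phase (c) is empty, because $M\le r_0$.

Phase (b) takes at most $R$ steps. After it, every climber other than
$k$ has level at most $M-R$ or height zero. Thus climber $k$ is a
highest climber after (c), and it remains one. So the Burns are
allowed. They preserve (I2), since fuel levels are at most $M$.

Let $y$ be $M$ minus the level of climber $k$, so that $y\le R$ at the
start of (d). At any time in (d) or (e), let $D$ be the number of
inserted moves Lower(all climbers) since the start of (d). There have
been at most $R+D$ Burns and at most $R$ steps of (e). Hence
$D\le(2R+D)/N+1$, which gives
\begin{equation*}
D\le4R/N+2\le r_k/8+2\le R .
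\end{equation*}

The loop for $f_j$ starts with $f_j$ at level $M$. Suppose that it has
$\beta$ Burns, contributes $D_j$ to $D$, and changes $y$ to $y'$. Then
$y'\le y-\beta+D_j$. At its end $f_j$ has level at least $M-6\beta$, so
the stopping rule gives $y'\le6\beta+5$. Eliminating $\beta$,
\begin{equation*}
y'\le\tfrac67(y+D_j)+\tfrac57 .
\end{equation*}
Applying this for $j=1,\ldots,d$, we find that throughout (e)
\begin{equation*}
y\le(6/7)^dR+D+5\le r_k/4+7\le r_k/2 .
\end{equation*}
So the Lifts in (e) are allowed, and the repair ends with
$M-h_k\le r_k/2$.

\emph{Number of steps.} Let $s$ be the number of steps made up to any
moment of epoch $E$. Holder $k$ has started at most $2E/r_k$ repairs.
The sum of $R$ over all repairs so far is thus at most
$\Sigma=2\Lambda LE=NE/16$. We count the steps as follows.
\begin{itemize}
\item Part 1 has used at most $(30+d)E\le13\Sigma$ steps.
\item Phases (b), (d) and (e) have used at most $\Sigma$, $2\Sigma$ and
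$\Sigma$ steps.
\item The sum of the fuel levels is at most $dE$. It rises during each
completed refill, and falls only in Burns, by six each. So at most
$dE+12\Sigma+1\le18\Sigma$ refills have begun, using at most
$90dN\Sigma$ steps.
\item The sum of the climber levels is at most $LE$. It falls only in
the moves Lower(all climbers), by at most $L$ each. So (c) has used at
most $LE+L\Sigma+Ls/N\le2L\Sigma+s/2$ steps.
\end{itemize}
Since $17+2L\le dN$, we get $s\le182\,dN\Sigma\le N'E/4$. Hence all
loops terminate. This also gives (I4), including for a sink inserted
just after step $s$.

\emph{Sinks.} By this count, a sink occurs only if $E\ge4$, and then
$g\le E/4<E-1\le M$ both before and after it. Together with (I2), this
shows that all climber levels are below $M$. A fuel link that is not
leaked is no higher than some climber, so its level is at most $M$
after the sink. Thus (I1) and (I2) are preserved, and the final Lower
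is allowed. This completes the induction.

At the end of epoch $r_0$ the gates have level at least $r_0$, and
$g\le r_0/4$. Their height is therefore at least
$3r_0/4\ge\Lambda^L$.

\subsection{Burstiness}

The packets of a move arrive during the move or in the slot before it.
The moves that contribute to a given interval of $t$ slots therefore
span $F\le t/6+25$ consecutive frames.

A stretch without an inserted Lower(all climbers) has at most
$12N+d+1<14N$ frames. A stretch without a Lower(all stages) has at most
$12N'+N'/N+d<14N'$ frames. Hence a climber link $i$ receives at most
\begin{equation*}
F-\Big\lfloor\frac F{14N}\Big\rfloor\le a_it+26
\end{equation*}
packets in the interval. The same holds for the other stage links, with
$N'$ in place of $N$. Arrivals at a fuel link are at least $30dN$ slots
apart, so it receives at most $a_it+1$ packets. The arrivals are thus
$(26,\bl a)$-bounded, which proves Lemma \ref{lem_net}.
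\hfill$\blacksquare$

\end{document}
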